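\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\Cp}{C_{\mathrm{perf}}}

\theoremstyle{definition}
    \newtheorem{thm}{Theorem}[section]
    \newtheorem{lemma}[thm]{Lemma}
    \newtheorem{cor}[thm]{Corollary}
    \newtheorem{defn}[thm]{Definition}
    \newtheorem*{rethm}{Theorem}

\theoremstyle{remark}
    \newtheorem*{rmk}{Remark}
    \newtheorem*{notation}{Notation}

\title{Perfect secrecy at positive rate for every read fraction below one\\ on the binary wiretap channel II}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary codes with perfect secrecy (exactly zero leakage) and vanishing decoding error, against an adversary who reads a $\rho_r$ fraction of the codeword and flips a $\rho_w$ fraction. Linear codes, zero-error codes and codes with uniformly distributed views all have rate zero once $\rho_r\geq 1/2$. We show that general binary codes have no such limit: for every $\rho_r<1$, and every $\rho_w$ which is small enough in terms of $\rho_r$, the perfect secrecy capacity is positive. The rate we obtain is small, namely $\exp(-\mathrm{poly}(1/(1-\rho_r)))$. We also prove that the perfect secrecy capacity is strictly below Wang's semantic secrecy rate $1-h(\rho_w)-\rho_r$ whenever that rate is positive, and that it is zero when $\rho_r\geq 1-2\sqrt{\rho_w(1-\rho_w)}$.
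\end{abstract}

\section{Introduction}

On the adversarial wiretap channel, an adversary inspects a $\rho_r$ fraction of the transmitted symbols, in positions of her choice, and then corrupts a $\rho_w$ fraction. The receiver should recover the message, and the adversary should learn nothing about it. With $\rho_w=0$ this is the Wiretap Channel II of Ozarow and Wyner~\cite{OW84}. The general model is due to P.~Wang and Safavi-Naini~\cite{WSN16}, who showed that rates approaching $1-\rho_r-\rho_w$ are achievable over large alphabets. C.~Wang~\cite{Wan16} treated the binary alphabet and achieved the rate $1-h(\rho_w)-\rho_r$.

These two results give different meanings to ``learn nothing.'' The binary codes leak an exponentially small amount. The large-alphabet codes have {\em perfect} secrecy in Shannon's sense: the distribution of the adversary's view is the same for every message. As remarked in~\cite{Wan16}, they obtain this from maximum distance separable codes, which have no binary counterpart. We ask when perfect secrecy is possible over the binary alphabet.

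The standard tools all stop at $\rho_r=1/2$. A linear scheme hides its message from $\rho_r n$ reads by means of dual codewords of weight above $\rho_r n$, and Plotkin's argument then forces the rate to zero when $\rho_r\geq1/2$. The same conclusion holds for every nonlinear code whose views are uniform, and for every code which decodes an uncorrupted codeword with certainty (Theorem~\ref{thm:barrier}). This suggests that $1/2$ is the threshold for perfect secrecy. Our main theorem says that the threshold is $1$.

\begin{rethm}[Theorem~\ref{thm:main}, informal] For every $\rho_r<1$ there is a $\gamma>0$ and a family of binary codes of rate $\gamma$ which are perfectly secret against $\rho_r n$ reads, and which correct any $\gamma n$ bit flips except with exponentially small probability.
\end{rethm}

In the language of secret sharing, $n$ parties holding one bit each can share a secret of $\Omega(n)$ bits so that any $99\%$ of them have exactly no information about it. To our knowledge, no such binary code of positive rate was known for any $\rho_r\geq 1/2$, even with $\rho_w=0$. We also show that perfect secrecy has a price: whenever the rate of~\cite{Wan16} is positive, the perfect secrecy capacity is strictly smaller (Theorem~\ref{thm:upper}). Our upper and lower bounds on the rate are far apart, and we do not determine the capacity itself.

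The construction exploits a difference between two norms. Perfect secrecy says that the codeword distributions differ only in Fourier coefficients of high degree. The obstruction at $1/2$ is a statement about such functions in $L^2$, whereas a small decoding error is a statement about $L^1$. Consider $\exp(i\theta(y_1+\dots+y_N))$ on $\cube{N}$. Its Fourier weight is concentrated near degree $N\sin^2\theta$. Yet it is exponentially close in $L^1$ to a function with no coefficients below degree about $N\sin\theta$. So a small angle $\theta$ brings a gain of order $\theta$ at a cost of order $\theta^2$. We repeat this step at every level of a tree whose depth is much larger than $1/\theta$ and much smaller than $1/\theta^2$. The gains add up to almost the full length, and the costs stay negligible.

The resulting inner code has a simple decoder. The bits sit at the leaves of the tree, and the message symbol is read off from the number of subtrees with odd parity.

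\subsubsection*{Organization}

Section~\ref{sec:prelim} gives the model, the precise results and the related work. Section~\ref{sec:ub} proves the obstruction at $1/2$ and the upper bounds for general codes. Section~\ref{sec:lb} constructs the codes and proves their secrecy and reliability. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Setup and notation}

\begin{notation} Bits are written as $\pm1$, and $xz$ is the coordinatewise product of $x,z\in\cube{n}$. Rates and the binary entropy function $h$ are in bits. The letter $i$ always means $\sqrt{-1}$.

For $f\colon\cube{n}\to\mathbb{C}$, the expectation $\E f$, the inner product and the norms $\norm{f}_1,\norm{f}_2$ refer to the uniform measure. A {\em density} is a function $P\geq0$ with $\E P=1$. We put $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat f(S)=\E[f\chi_S]$. The parity of all the bits of a string $x$ is written $\chi(x)$.

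We say that $f$ has {\bf order at least $d$} if $\hat f(S)=0$ whenever $\abs{S}<d$. This property is preserved by linear combinations and by complex conjugation. Orders add when functions of disjoint sets of variables are multiplied.
\end{notation}

A {\em code} of length $n$ with $M$ messages consists of densities $P_1,\dots,P_M$ on $\cube{n}$ and a decoding map $\cube{n}\to[M]$. Message $m$ is sent as a random word $\mathbf{X}$ with density $P_m$. The sender and receiver share no randomness. The {\em rate} is $(\log_2 M)/n$, and the rate of a family of codes is the lower limit of the rates.

\begin{defn} Let $\rho_r\in(0,1)$ and $\rho_w\in[0,1/2)$. On the {\bf $(\rho_r,\rho_w)$ adversarial wiretap channel (AWTC)}, an adversary who knows the code reads at most $\rho_r n$ coordinates of $\mathbf{X}$. She then flips at most $\rho_w n$ coordinates, chosen as a randomized function of what she has read.
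\end{defn}

\begin{defn}[Perfect secrecy] A code is {\bf perfectly secret against $k$ reads} if, for every $S\subseteq[n]$ with $\abs{S}\leq k$, the distribution of $\mathbf{X}_S$ is the same for all messages.
\end{defn}

This makes the message independent of the view, whatever the distribution of the message. It also covers adaptive reading, since each outcome of an adaptive strategy is an event which fixes at most $k$ coordinates. The marginal of a density $P$ on $S$ determines, and is determined by, the coefficients $\hat P(S')$ with $S'\subseteq S$. Hence for an integer $k$, perfect secrecy against $k$ reads is equivalent to the condition
\begin{equation}\label{eq:order}
P_m-P_{m'}\ \text{ has order at least } k+1\qquad\text{for all } m,m'.
\end{equation}
Equivalently, every polynomial of degree at most $k$ in $\mathbf{X}$ has the same expectation under all messages.

\begin{defn} The {\bf perfect secrecy capacity} $\Cp(\rho_r,\rho_w)$ is the supremum of the rates of code families which are perfectly secret against $\rho_r n$ reads, and whose decoding error on the $(\rho_r,\rho_w)$ AWTC tends to zero. The error is averaged over uniform messages and maximized over adversaries.
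\end{defn}

We can now state our two main results.

\begin{thm}\label{thm:main} There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1/2]$ and $\gamma=\exp(-\epsilon^{-c})$. For all sufficiently large $n$ there is a binary code of length $n$ and rate at least $\gamma$ such that:
\begin{enumerate}
\item[(i)] the code is perfectly secret against $(1-\epsilon)n$ reads;
\item[(ii)] for every message $m$, with probability at least $1-e^{-\gamma n}$ over the encoding $\mathbf{X}$, every word within Hamming distance $\gamma n$ of $\mathbf{X}$ decodes to $m$;
\item[(iii)] for fixed $\epsilon$, the encoder (using unbiased random bits) and the decoder have circuits of size polynomial in $n$.
\end{enumerate}
In particular, $\Cp(1-\epsilon,\rho_w)\geq\gamma$ for all $\rho_w\leq\gamma$, and $\Cp(\rho_r,0)>0$ for every $\rho_r<1$.
\end{thm}

\begin{thm}\label{thm:upper} Define $p_r\in(0,1/2)$ by $2\sqrt{p_r(1-p_r)}=1-\rho_r$. Then
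\[\Cp(\rho_r,\rho_w)\leq\min\Bigl\{1-h(\rho_r/2),\ \max\bigl(h(p_r)-h(\rho_w),0\bigr)\Bigr\}.\]
Consequently $\Cp(\rho_r,\rho_w)<1-h(\rho_w)-\rho_r$ whenever the right side is positive, and $\Cp(\rho_r,\rho_w)=0$ whenever $\rho_r\geq1-2\sqrt{\rho_w(1-\rho_w)}$.
\end{thm}

For example, at $(\rho_r,\rho_w)=(0.4,0.1)$ the rate $0.13$ is achievable with exponentially small leakage, but no positive rate is achievable with zero leakage. At $\rho_r=1-\epsilon$, Theorem~\ref{thm:upper} shows that the rate is $O(\epsilon^2)$, and that a positive rate requires $\rho_w=O(\epsilon^2)$. So both quantities in Theorem~\ref{thm:main} must tend to zero with $\epsilon$.

\subsection{Previous work}

We restrict attention to work on adversarially chosen reads.
\medskip

\noindent{\bf Vanishing leakage.} Ozarow and Wyner~\cite{OW84} showed that the capacity at $\rho_w=0$ is $1-\rho_r$ under weak secrecy. Goldfeld, Cuff and Permuter~\cite{GCP16} found the semantic secrecy capacity when the receiver has a memoryless channel. For adversarial flips, our point of comparison is the following.

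\begin{rethm}[\cite{Wan16}] Every positive rate below $1-h(\rho_w)-\rho_r$ is achievable on the binary $(\rho_r,\rho_w)$ AWTC with vanishing decoding error and with leakage $e^{-\Omega(n)}$ for all message distributions.
\end{rethm}

Dey, Jaggi and Langberg~\cite{DJL19} also allow erasures, and Ruzomberka et al.~\cite{RNB23} study how to derandomize such codes. These works ask for the leakage to vanish asymptotically, and not for it to equal zero.
\medskip

\noindent{\bf Zero leakage and secret sharing.} Coset coding with nested linear codes is perfectly secret up to the dual distance; see~\cite{OW84,CCG07}. Over the binary alphabet, the Gilbert--Varshamov bound then gives $\Cp(\rho_r,0)\geq1-h(\rho_r)$ for $\rho_r<1/2$, and nothing for $\rho_r\geq1/2$. Limits on schemes with small shares, perfect privacy and perfect reconstruction appear in~\cite{CCX13,BGK16}. Lin et al.~\cite{LCG19} obtain arbitrary constant thresholds with one-bit shares by allowing statistical error in the privacy. We keep the privacy exact and allow error only in the reconstruction. Our outer code, an error-correcting code combined with a random linear hash, follows Cramer et al.~\cite{CDD15}.
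\medskip

\noindent{\bf Bounded indistinguishability.} The closest viewpoint to ours is that of Bogdanov, Ishai, Viola and Williamson~\cite{BIVW16}. They study pairs of distributions satisfying~\eqref{eq:order}, relate them by duality to the approximate degree of Boolean functions, and obtain schemes for sharing a bit with perfect privacy and imperfect reconstruction; see also~\cite{BMTW19}. For one bit and no errors, parity is already secret against $n-1$ reads. The difficulty in our problem is to have many messages, each nearly as well hidden as a parity.

The degree of order $\theta N$ in Lemma~\ref{lem:rotation} is the one familiar from Bernstein's inequality and from Paturi's work on symmetric functions~\cite{Pat92}. Lemma~\ref{lem:subst} is related to the block composition of dual polynomials~\cite{SZ09,She13}. The new ingredient is the recursion of Theorem~\ref{thm:angle}, in which these small gains accumulate.

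\section{Capacity upper bounds}
\label{sec:ub}

We begin with the obstruction that our codes have to avoid. The proof is the eigenvalue argument which Friedman~\cite{Fri92} used for resilient colorings and orthogonal arrays.

\begin{thm}\label{thm:barrier} Let $k$ be an integer with $2k+2>n$, and let $B=(2k+2)/(2k+2-n)$. Consider a code with $M$ messages which is perfectly secret against $k$ reads and has average decoding error $\delta$ when no bits are flipped. If $\delta=0$, or if every $k$ coordinates of the codeword are uniformly distributed, then $(1-\delta)^2M\leq B$.
\end{thm}
\begin{proof} Let $A$ be the adjacency operator of the cube, so that $A\chi_S=(n-2\abs{S})\chi_S$. Put $\lambda=2k+2-n$. We have $\langle Af,f\rangle\leq n\norm{f}_2^2$ for all $f$, and $\langle Af,f\rangle\leq-\lambda\norm{f}_2^2$ when $f$ has order at least $k+1$. Also $\langle AP_m,P_m\rangle\geq0$, because $P_m\geq 0$.

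Suppose that $\delta=0$. Write $\E_m$ for the average over messages, and let $\bar P=\E_mP_m$. By~\eqref{eq:order},
\[0\leq\E_m\langle AP_m,P_m\rangle=\langle A\bar P,\bar P\rangle+\E_m\langle A(P_m-\bar P),P_m-\bar P\rangle\leq n\norm{\bar P}_2^2-\lambda\bigl(\E_m\norm{P_m}_2^2-\norm{\bar P}_2^2\bigr).\]
The $P_m$ have disjoint supports, so $\E_m\norm{P_m}_2^2=M\norm{\bar P}_2^2$. Hence $M\leq1+n/\lambda=B$.

Suppose instead that the views are uniform. Then $P_m-1$ has order at least $k+1$, so $0\leq n-\lambda(\norm{P_m}_2^2-1)$, that is, $\norm{P_m}_2^2\leq B$. If $D_m$ is the decoding region of $m$, the Cauchy--Schwarz inequality gives $1-\delta=\E_m\langle P_m,\mathbf{1}_{D_m}\rangle\leq\sqrt{B/M}$.
\end{proof}

Since $B\leq n+1$, reliable codes of either kind have rate zero when $\rho_r\geq1/2$. This includes linear codes, by which we mean that $\mathbf{X}$ is an $\F_2$-linear function of the message and of uniform random bits. Indeed, the encodings of two messages under such a code are either identically distributed or disjointly supported, so a reliable linear code can be decoded with $\delta=0$.

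We turn to arbitrary codes. The first bound adapts Rao's bound for orthogonal arrays~\cite{Rao47}. The second uses the truncated square root that underlies van Dam's approximate oracle interrogation~\cite{vD98}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}] Let $k=\lfloor\rho_r n\rfloor$, and consider a reliable family which is perfectly secret against $k$ reads.
\medskip

{\bf First bound.} Let $V=\sum_{j\leq k/2}\binom{n}{j}$ and $g=V^{-1}\sum_{\abs{S}\leq k/2}\chi_S$. Then $g(1,\dots,1)=1$ and $\sum_xg(x)^2=2^n/V$. For each $z$, the polynomial $x\mapsto g(xz)^2$ has degree at most $k$. So $\nu(z)=\E[g(\mathbf{X}z)^2\mid m]$ does not depend on $m$. Moreover $\Pr[\mathbf{X}=z\mid m]\leq\nu(z)$. With no flips, the average probability of correct decoding is therefore at most
\[\frac1M\sum_z\nu(z)=\frac{2^n}{MV}.\]
This forces the rate to be at most $1-h(\rho_r/2)$.
\medskip

{\bf Second bound.} Fix $p\in(p_r,1/2)$, and let $u\geq0$ be the square root of the density of the noise of $n$ uses of a $\mathrm{BSC}(p)$. Then $u$ is a product function with $\norm{u}_2=1$. Under the distribution $\hat u(S)^2$, each coordinate belongs to $S$ independently with probability
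\[\Bigl(\tfrac12\sqrt{2(1-p)}-\tfrac12\sqrt{2p}\Bigr)^2=\tfrac12-\sqrt{p(1-p)}<\frac{\rho_r}{2}.\]
Let $v$ be the part of $u$ of degree at most $k/2$. By Hoeffding's inequality, $\norm{u^2-v^2}_1\leq2\norm{u-v}_2=e^{-\Omega(n)}$.

Let $\mathbf{Z}$ be the output of the $\mathrm{BSC}(p)$ on $\mathbf{X}$. Its density given $m$ is $z\mapsto\E[u(\mathbf{X}z)^2\mid m]$. This is within $e^{-\Omega(n)}$ in $L^1$ of $z\mapsto\E[v(\mathbf{X}z)^2\mid m]$, which does not depend on $m$ because $v^2$ has degree at most $k$. By continuity of entropy, $I(\mathbf{M};\mathbf{Z})=o(1)$ for a uniform message $\mathbf{M}$.

Now take $p'<\rho_w$, or $p'=0$ if $\rho_w=0$, and let $\mathbf{Y}$ be the output of a $\mathrm{BSC}(p')$ on $\mathbf{X}$. The adversary can imitate this channel except with probability $o(1)$, so Fano's inequality gives $\log_2M\leq I(\mathbf{M};\mathbf{Y})+o(n)$. If $p\leq p'$, then $\mathbf{Y}$ is a degraded version of $\mathbf{Z}$ and the rate is zero. Otherwise we may take $\mathbf{M}-\mathbf{X}-\mathbf{Y}-\mathbf{Z}$ to be a Markov chain, and as in Wyner's converse~\cite{Wyn75},
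\[I(\mathbf{M};\mathbf{Y})-I(\mathbf{M};\mathbf{Z})\leq I(\mathbf{X};\mathbf{Y}\mid\mathbf{Z})=H(\mathbf{Y})-H(\mathbf{Z})+n\bigl(h(p)-h(p')\bigr)\leq n\bigl(h(p)-h(p')\bigr).\]
Letting $p\to p_r$ and $p'\to\rho_w$ proves the second bound.

This bound is zero exactly when $\rho_w\geq p_r$, which is the condition stated in the theorem. Finally, the inequality $h(p)\leq(4p(1-p))^{1/\ln4}$ of~\cite{Top01} and the fact that $1/\ln4>1/2$ give $h(p_r)<1-\rho_r$.
\end{proof}

\section{Capacity lower bound}
\label{sec:lb}

We prove Theorem~\ref{thm:main} in three steps. We first construct an angle $F(x)$ whose first few harmonics are all close to functions of nearly full order. We then turn this angle into an inner code of constant length, with perfect secrecy and small decoding error. Last, we concatenate it with a linear outer code.

\subsection{An angle of nearly full order}

\begin{defn} A function $f\colon\cube{b}\to\mathbb{C}$ is {\bf $(a,\delta)$-hidden} if there is a function $g$ of order at least $ab$ with $\norm{f-g}_1\leq\delta$.
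\end{defn}

\begin{thm}\label{thm:angle} Let $\xi\in(0,1/2]$ and $\delta\in(0,1/e]$, and let $K\geq1$ be an integer. There are a length $b$ and a function $F\colon\cube{b}\to\mathbb{R}$ such that $e^{ikF}$ is $(1-\xi,\delta)$-hidden for all integers $k$ with $1\leq\abs{k}\leq K$. Moreover $\ln b\leq(K/\xi)^{O(1)}\bigl(1+\ln\ln(1/\delta)\bigr)$.
\end{thm}

The proof rests on two lemmas. For $y\in\cube{N}$ put $E_\theta(y)=\exp\bigl(i\theta(y_1+\dots+y_N)\bigr)$.

\begin{lemma}\label{lem:rotation} Let $\theta\in[0,\pi/2]$ and $\tau>0$. Then
\begin{enumerate}
\item[(a)] $E_\theta$ is $(\sin\theta-2\tau,\ 2e^{-\tau^2N})$-hidden;
\item[(b)] $\chi E_\theta$ is $(\cos^2\theta-\tau,\ e^{-\tau^2N})$-hidden.
\end{enumerate}
\end{lemma}
\begin{proof} (a) The functions $u_\pm(y)=e^{\pm i\pi y/4}$ of a single bit $y$ form an orthonormal basis. They satisfy
\[u_+^2=iy,\qquad u_-^2=-iy,\qquad u_+u_-=1.\]
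For $A\subseteq[N]$ let $u_A(y)=\prod_{j\in A}u_+(y_j)\prod_{j\notin A}u_-(y_j)$. The $u_A$ form an orthonormal basis on $\cube{N}$, and $u_Au_B$ is a multiple of $\chi_S$ for a set $S\supseteq A\cap B$. Thus $u_Au_B$ has order at least $\abs{A}+\abs{B}-N$.

Expand $E_{\theta/2}=\sum_Ac_Au_A$. For a single bit,
\[\abs{\langle e^{i\theta y/2},u_+\rangle}^2=\cos^2\Bigl(\frac\pi4-\frac\theta2\Bigr)=\frac{1+\sin\theta}{2}=:\sigma.\]
Hence $\abs{c_A}^2=\sigma^{\abs{A}}(1-\sigma)^{N-\abs{A}}$. Let $g$ be the sum of the terms with $\abs{A}\geq(\sigma-\tau)N$. Then $\norm{g}_2\leq1$, and Hoeffding's inequality gives $\norm{E_{\theta/2}-g}_2^2\leq e^{-2\tau^2N}$. The function $g^2$ has order at least $(2\sigma-2\tau-1)N=(\sin\theta-2\tau)N$, and
\[\norm{E_\theta-g^2}_1\leq\norm{E_{\theta/2}-g}_2\,\norm{E_{\theta/2}+g}_2\leq2e^{-\tau^2N}.\]

(b) We have $\chi(y)E_\theta(y)=\prod_j(y_j\cos\theta+i\sin\theta)$. So its squared Fourier coefficients, in modulus, give the law of a set containing each coordinate independently with probability $\cos^2\theta$. Deleting the terms of degree below $(\cos^2\theta-\tau)N$ changes the function by at most $e^{-\tau^2N}$ in $L^2$, and hence in $L^1$.
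\end{proof}

\begin{lemma}\label{lem:subst} Let $0\leq a\leq\ell$, $\delta_0\leq1$ and $\delta_1\leq1/N$. Let $\phi\colon\cube{b}\to\mathbb{C}$ satisfy $\abs{\phi}=1$. Suppose that $\phi$ is $(a,\delta_1)$-hidden and that $\chi\phi$ is $(\ell,\delta_1)$-hidden. Let $E\colon\cube{N}\to\mathbb{C}$ satisfy $\abs{E}=1$ and be $(t,\delta_0)$-hidden. Then the function
\[\psi(x^1,\dots,x^N)=E\bigl(\chi(x^1),\dots,\chi(x^N)\bigr)\prod_{j=1}^N\phi(x^j),\qquad x^j\in\cube{b},\]
is $\bigl(a+t(\ell-a),\ \delta_0+8^N\delta_1\bigr)$-hidden.
\end{lemma}
\begin{proof} Let $G$, $g_0$ and $g_1$ be the approximations of $E$, $\phi$ and $\chi\phi$ given by the hypotheses. The block parities $\chi(x^j)$ are independent and uniform, and $\abs{\phi}=1$. So replacing $E$ by $G$ changes $\psi$ by at most $\delta_0$ in $L^1$. The result is
\[\sum_{\abs{S}\geq tN}\hat G(S)\prod_{j\in S}(\chi\phi)(x^j)\prod_{j\notin S}\phi(x^j).\]
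In every term, replace $\chi\phi$ by $g_1$ and $\phi$ by $g_0$. The term indexed by $S$ then has order at least
\[\abs{S}\ell b+(N-\abs{S})ab\geq\bigl(a+t(\ell-a)\bigr)Nb.\]
The $L^1$ norm is multiplicative over disjoint blocks, so each product changes by at most $(1+\delta_1)^N-1\leq2N\delta_1$. There are at most $2^N$ terms, and $\abs{\hat G(S)}\leq\norm{G}_1\leq2$. The total change is therefore at most $4N2^N\delta_1\leq8^N\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}] Set
\[\eta=\frac{\xi^2}{100K^2},\qquad T=\Bigl\lceil\frac{4}{\xi\eta}\Bigr\rceil,\qquad\Lambda=\frac{8}{\eta^4},\]
and for $0\leq d\leq T$ set
\[\ell_d=1-2dK^2\eta^2,\qquad a_d=\ell_T\bigl(1-(1-\eta/2)^d\bigr).\]
Since $T\leq5/(\xi\eta)$, we have $\ell_T\geq1-\xi/10$. Also $(1-\eta/2)^T\leq e^{-2/\xi}\leq\xi/2$. Hence $0\leq a_d\leq\ell_T\leq\ell_d\leq1$ for all $d$, and $a_T\geq1-\xi$.

We prove the following statement by induction on $d$.
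\begin{quote}
For {\em every} $\delta\in(0,1/e]$ there are $b\leq(\Lambda^d\ln(1/\delta))^d$ and $F\colon\cube{b}\to\mathbb{R}$ such that, for all $1\leq k\leq K$, the function $e^{ikF}$ is $(a_d,\delta)$-hidden and $\chi e^{ikF}$ is $(\ell_d,\delta)$-hidden.
\end{quote}
The case $d=T$ gives the theorem; negative $k$ follow by conjugation. For $d=0$, take $b=1$ and $F=0$.

Assume the statement for some $d<T$, and let $\delta$ be given. Put
\[N=\bigl\lceil\eta^{-4}\ln(4/\delta)\bigr\rceil,\qquad\delta_1=8^{-N}\delta/2.\]
Let $F'\colon\cube{b'}\to\mathbb{R}$ be supplied by the induction hypothesis with error $\delta_1$. On $b=Nb'$ bits, define
\begin{equation}\label{eq:recursion}
F(x^1,\dots,x^N)=\sum_{j=1}^N\bigl(F'(x^j)+\eta\,\chi(x^j)\bigr).
\end{equation}

Fix $1\leq k\leq K$, and put $\theta=k\eta$ and $\phi=e^{ikF'}$. Then $e^{ikF}$ and $\chi e^{ikF}$ are the functions $\psi$ of Lemma~\ref{lem:subst} for $E=E_\theta$ and $E=\chi E_\theta$ respectively. Apply Lemma~\ref{lem:rotation} with $\tau=\eta^2$. As $\eta\leq\theta\leq K\eta\leq1/400$, we have
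\[\sin\theta-2\tau\geq\eta/2,\qquad\cos^2\theta-\tau\geq1-2K^2\eta^2,\qquad2e^{-\tau^2N}\leq\delta/2.\]
So in both cases Lemma~\ref{lem:subst} applies with $\delta_0=\delta/2$ and gives total error $\delta$. For $e^{ikF}$ we use $t=\eta/2$, and the relative order is at least
\[a_d+\frac\eta2(\ell_d-a_d)\geq a_d+\frac\eta2(\ell_T-a_d)=a_{d+1}.\]
For $\chi e^{ikF}$ we use $t=1-2K^2\eta^2$, and the relative order is at least
\[a_d+t(\ell_d-a_d)\geq t\ell_d\geq\ell_d-2K^2\eta^2=\ell_{d+1}.\]

It remains to bound the length. With $D=\ln(1/\delta)\geq1$, we have $N\leq3D/\eta^4\leq\Lambda D$ and $\ln(1/\delta_1)=D+\ln2+N\ln8\leq\Lambda D$. Therefore $b\leq\Lambda D\,(\Lambda^{d+1}D)^d\leq(\Lambda^{d+1}D)^{d+1}$.
\end{proof}

\begin{rmk} Unrolling~\eqref{eq:recursion} places the $b$ bits at the leaves of a tree of depth $T$. Then $F/\eta$ is the sum, over all nodes other than the root, of the parity of the leaves under that node.

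The factor $8^N$ in Lemma~\ref{lem:subst} does no harm, because $\delta_1$ is chosen after $N$. Its only effect is that nodes nearer the leaves have more children.
\end{rmk}

\subsection{The inner code}

We encode a symbol by concentrating the angle $F$ near one of $Q$ points on the circle. The $L^1$ error in Theorem~\ref{thm:angle} is charged entirely to the decoder, so that the secrecy is exact.

\begin{lemma}\label{lem:inner} Let $Q\geq2$ be an integer and let $\xi,\beta\in(0,1/2]$. There is a code with $Q$ messages and length $b\leq\exp\bigl((Q/(\xi\beta))^{O(1)}\bigr)$ such that:
\begin{enumerate}
\item[(a)] on every set of fewer than $(1-\xi)b$ coordinates, all messages have the same marginal;
\item[(b)] with no flips, every message is decoded correctly with probability at least $1-\beta$;
\item[(c)] all encoding probabilities are dyadic rationals.
\end{enumerate}
\end{lemma}
\begin{proof} Put $K=\lceil2Q^2/\beta\rceil$ and $\delta=\beta/(8QK)$, and take $b$ and $F$ from Theorem~\ref{thm:angle}. For $1\leq\abs{k}\leq K$, let $g_k$ have order at least $(1-\xi)b$ and satisfy $\norm{e^{ikF}-g_k}_1\leq\delta$. The Fej\'er kernel
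\[\Phi(t)=\sum_{\abs{k}\leq K}\Bigl(1-\frac{\abs{k}}{K+1}\Bigr)e^{ikt}=\frac1{K+1}\cdot\frac{\sin^2((K+1)t/2)}{\sin^2(t/2)}\]
is nonnegative, and $\Phi(t)\leq Q^2/(K+1)\leq\beta/2$ for $\pi/Q\leq\abs{t}\leq\pi$. For $s\in[Q]$ let $t_s=2\pi s/Q$, and define
\[f_s=\Phi(F-t_s),\qquad q_s=1+\mathrm{Re}\sum_{1\leq\abs{k}\leq K}\Bigl(1-\frac{\abs{k}}{K+1}\Bigr)e^{-ikt_s}g_k.\]
Then $\norm{f_s-q_s}_1\leq2K\delta\leq\beta/8$. The function $q_s-1$ has order at least $(1-\xi)b$, and in particular $\E q_s=1$.

The functions $q_s$ may take negative values. We repair them all by adding the same function:
\[w=\sum_{s\in[Q]}\abs{f_s-q_s},\qquad P_s=\frac{q_s+w}{1+\E w}.\]
Since $q_s+w\geq f_s\geq0$, each $P_s$ is a density. The function $w$ cancels in $P_s-P_{s'}$, which therefore has order at least $(1-\xi)b$. This proves (a).

The decoder outputs an $s$ for which $t_s$ is nearest to $F(x)$ modulo $2\pi$. Outside the decoding region $D_s$ we have $f_s\leq\beta/2$. Also $\E f_s\geq1-\beta/8$ and $\E w\leq2QK\delta=\beta/4$. Hence
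\[\E[P_s\mathbf{1}_{D_s}]\geq\frac{\E[f_s\mathbf{1}_{D_s}]}{1+\E w}\geq\frac{1-\beta/8-\beta/2}{1+\beta/4}\geq1-\frac{7\beta}{8}.\]
This proves (b) with room to spare.

For (c), first replace each $P_s$ by the strictly positive density $(1-\beta/16)P_s+\beta/16$. Then round every Fourier coefficient down to a multiple of $2^{-L}$. Equal coefficients stay equal and the mean stays $1$, so (a) is preserved. For large $L$ the functions stay positive and (b) still holds.
\end{proof}

\subsection{The concatenated code}

Given $\epsilon$, we choose parameters in the following order.
\begin{itemize}
\item Let $\xi=\epsilon/3$ and $\kappa=\xi^3/16$. Let $Q$ be the power of two with $2/\xi\leq Q<4/\xi$.
\item Let $\alpha\geq\kappa^{O(1)}$ be such that, for all large $N$, there is a binary linear code of length $N$ and rate at least $1-\kappa$ which corrects $\alpha N$ errors in polynomial time. Concatenated codes have this property~\cite{For66,Zya71}. Let $C\subseteq\F_Q^N$ be the $\F_Q$-span of such a code. Then $\dim C^\perp\leq\kappa N$. Decoding each component in a basis of $\F_Q$ over $\F_2$ corrects $\alpha N$ symbol errors in $C$.
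\item Take the inner code of Lemma~\ref{lem:inner} with $\beta=\alpha/4$, and identify its messages with $\F_Q$. Its length satisfies $b\leq\exp(\epsilon^{-O(1)})$.
\end{itemize}
For a block length $n$, let $N=\lfloor n/b\rfloor$ and $r=\lfloor\kappa N\rfloor$.

\begin{lemma}\label{lem:outer} With probability at least $1-e^{-\xi^2N/4}$, a uniformly random matrix $H\in\F_Q^{r\times N}$ has the following property. For every $J\subseteq[N]$ with $\abs{J}\leq(1-\xi)N$, the map $y\mapsto Hy$ sends $\{y\in C:y_J=0\}$ onto $\F_Q^r$.
\end{lemma}
\begin{proof} If the property fails for $J$, then there is a nonzero row vector $a$ such that $aH$ is orthogonal to $\{y\in C:y_J=0\}$. So there is a $v\in C^\perp$ such that $aH+v$ is supported on $J$, and thus has at least $\xi N$ zero entries.

For fixed $a\neq0$ and $v$, the vector $aH+v$ is uniform. Each entry is zero with probability $1/Q\leq\xi/2$. By Hoeffding's inequality, there are at least $\xi N$ zeros with probability at most $e^{-\xi^2N/2}$. The number of pairs $(a,v)$ is at most $Q^{2\kappa N}\leq e^{\xi^2N/4}$, since $\ln Q\leq2/\xi$. A union bound completes the proof.
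\end{proof}

Fix such an $H$. To encode $m\in\F_Q^r$, choose $\mathbf{y}$ uniformly from $\{y\in C:Hy=m\}$. Encode the $N$ symbols of $\mathbf{y}$ independently with the inner code, and pad the result to length $n$ with fixed bits. To decode, apply the inner decoder to each block, decode the resulting word in $C$, and multiply by $H$.

For large $n$ the rate is at least $\kappa/(2b)$. Given $H$, both procedures run in polynomial time, because the inner code has constant size and dyadic probabilities. This proves part (iii) of Theorem~\ref{thm:main}.

\subsubsection{Secrecy}

Let $S\subseteq[n]$ satisfy $\abs{S}\leq(1-\epsilon)n$. For large $n$ we have $\abs{S}\leq(1-\xi)^2bN$. Let $J$ be the set of blocks containing at least $(1-\xi)b$ elements of $S$, so that $\abs{J}\leq(1-\xi)N$.

Given $\mathbf{y}$, the blocks are independent. By Lemma~\ref{lem:inner}(a), the bits read in a block outside $J$ have a distribution which does not depend on the symbol in that block. So the conditional distribution of $\mathbf{X}_S$ given $\mathbf{y}$ depends only on $\mathbf{y}_J$.

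For two messages $m,m'$, Lemma~\ref{lem:outer} provides a $z\in C$ with $z_J=0$ and $Hz=m'-m$. Adding $z$ carries the distribution of $\mathbf{y}$ under $m$ to its distribution under $m'$, and does not change $\mathbf{y}_J$. Thus $\mathbf{y}_J$, and hence $\mathbf{X}_S$, has the same distribution under both messages. This proves part (i).

\subsubsection{Reliability}

Condition on $\mathbf{y}$. Call a block {\em bad} if the inner decoder fails on it when no bits are flipped. The blocks are bad independently, each with probability at most $\alpha/4$. By Hoeffding's inequality, with probability at least $1-e^{-\alpha^2N/8}$ there are at most $\alpha N/2$ bad blocks.

On this event, any pattern of at most $\alpha N/2$ bit flips leaves at most $\alpha N$ wrong symbols after inner decoding. The decoder of $C$ then returns $\mathbf{y}$, and the receiver outputs $H\mathbf{y}=m$.

Since $n\leq2bN$, both the rate bound and part (ii) hold for every
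\[\gamma\leq\frac{\min(\kappa,\alpha^2)}{16b}.\]
The right side is at least $\exp(-\epsilon^{-c})$ for an absolute constant $c$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Other channels to the receiver}

The code of Theorem~\ref{thm:main} can itself serve as an outer code, and it loses almost nothing in the read fraction. It follows that on any memoryless channel with binary input, the threshold for perfect secrecy is the same for one bit as for a linear number of bits.

\begin{cor}\label{cor:onebit} Let $W$ be a memoryless channel with binary input, and let $\rho\in(0,1)$. Suppose that for every $\delta>0$ there is a code with two messages, of some length $b$, which is perfectly secret against $\rho b$ reads and has error at most $\delta$ over $W$ on each message. Then for every $\rho'<\rho$ there is a code family of positive rate which is perfectly secret against $\rho'n$ reads and has error $e^{-\Omega(n)}$ over $W$.
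\end{cor}
\begin{proof} Choose $\epsilon\leq1/2$ with $\rho'<(1-\epsilon)\rho$, and let $\gamma$ be as in Theorem~\ref{thm:main}. Take the given two-message code with $\delta=\gamma/2$. Use it to encode, independently, each bit of the code of Theorem~\ref{thm:main} of length $N=\lfloor n/b\rfloor$, and pad to length $n$.

For large $n$, a set of $\rho'n$ coordinates has more than $\rho b$ elements in at most $(1-\epsilon)N$ blocks. The view depends on the outer codeword only through these blocks, so secrecy follows from part (i). Except with probability $e^{-\Omega(n)}$, at most $\gamma N$ blocks are decoded wrongly, so reliability follows from part (ii).
\end{proof}

\section{Conclusion}
\label{sec:conc}

Binary codes can combine perfect secrecy, positive rate and vanishing error at every read fraction below one, provided that the flip fraction is small enough. The cost is a rate strictly below the one available with vanishing leakage. Three questions remain.
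\medskip

\noindent{\bf The value of the capacity.} We have shown that $\exp(-\epsilon^{-O(1)})\leq\Cp(1-\epsilon,0)\leq O(\epsilon^2)$. The loss in the lower bound comes from the depth of the tree in Theorem~\ref{thm:angle}. Is the true rate polynomial in $\epsilon$?
\medskip

\noindent{\bf The threshold with noise.} The supremum of the read fractions for which $\Cp(\rho_r,\rho_w)>0$ tends to $1$ as $\rho_w\to0$, and it is at most $1-2\sqrt{\rho_w(1-\rho_w)}$. We do not know its value for any $\rho_w\in(0,1/2)$. For random noise, Corollary~\ref{cor:onebit} reduces the corresponding question to codes with two messages.
\medskip

\noindent{\bf Explicit constructions.} Our codes can be sampled, encoded and decoded in polynomial time, but the matrix $H$ is random and the inner code is very long. It would be useful to have explicit codes of moderate length for read fractions slightly above $1/2$.

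\end{document}
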